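\documentclass{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\ax}[1]{{\rm\textbf{(#1)}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\Ml}{\mathrm{Ml}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A joint axiomatization of the Choquet and multilinear interpolations of $k$-ary games on four or more attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A preference model on discrete attributes is a $k$-ary game, in which the number of levels is often arbitrary. We study the rules, possibly nonlinear, that insert new levels in such a model. We require a rule to act in the same way on every cell of the grid, to preserve the pointwise order, to treat the attributes symmetrically, and to respect attributes that enter as a separate linear term. We also require that cutting the steps in two commutes with cutting them in three. We prove that with at least four attributes exactly two rules remain: the Choquet integral and the multilinear extension. No linearity, homogeneity or continuity in the game is assumed, and the result is false for three attributes. We then consider the importance indices that sum a continuous, positively homogeneous value over the cells and return the weights of a weighted sum. With at least four attributes, only two of them are invariant under such a rule: the Shapley-type index of Ridaoui, Grabisch and Labreuche, and its Banzhaf counterpart.
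\end{abstract}

\section{Introduction}

Models in MultiCriteria Decision Analysis (MCDA) are commonly built on a few reference levels of each attribute. They are then $k$-ary (or multichoice) games \cite{HR93,GL03}, which need not be monotone. To explain such models, Ridaoui, Grabisch and Labreuche \cite{RGL17} axiomatized an importance index that measures the average variation along each attribute. They observed that it is the sum of the Shapley values of the cells of the grid, and also the integral of the gradient of the Choquet interpolation of the model. They ended by asking about other values in the cells, such as the Banzhaf value, and about variations taken in absolute value.

Any value can be summed over cells, so one needs a principle to choose among them. We start from the fact that the levels are selected by the analyst, and that the importance of an attribute should not change when levels are added without new information. This leads to a more basic question: in how many coherent ways can levels be added to a model?

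Two ways are classical. One is the Choquet integral \cite{Cho54}, or Lov\'asz extension \cite{Lov83}, and the other is the multilinear extension \cite{Owe72}. They are usually justified separately, by assuming some form of additivity or linearity. Our main result (Theorem~\ref{T1}) obtains both from one requirement: halving the steps and then cutting them in three must give the same model as the reverse order. With at least four attributes, \emph{no other local, order preserving and symmetric rule that respects dummy attributes meets this requirement, even among nonlinear rules}. Four is the exact threshold. As a consequence, we determine all continuous and positively homogeneous values whose sum over the cells is invariant under such a rule (Theorem~\ref{T2}). This gives an answer to both questions of \cite{RGL17}.

Section~\ref{Spre} fixes the notation and Section~\ref{Saim} explains the problem on examples. The classification is proved in Section~\ref{Sax} and applied to importance indices in Section~\ref{Sint}. Earlier results are discussed in Section~\ref{Srel}.

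\section{Preliminaries}\label{Spre}

Let $N=\{1,\ldots,n\}$ be the set of attributes. Since $k$ will vary, we place all levels in $[0,1]$ and put $L_k=\{0,\frac1k,\ldots,1\}^N$. A \emph{$k$-ary game} is a function $v:L_k\to\R$, and $\G_k$ is the set of these games. We assume neither monotonicity nor the normalization $v(0)=0$. Elements of $\G_1$ are also viewed as set functions.

A \emph{face of order $k$} is a product $F=\prod_iF_i\subseteq[0,1]^N$, where each $F_i$ is a point $\{j/k\}$ or an interval $[j/k,(j+1)/k]$ with $j$ an integer. Its \emph{directions} form the set $S$ of those $i$ for which $F_i$ is an interval. We call $F$ an \emph{edge}, a \emph{square} or a \emph{cell} when $|S|$ is $1$, $2$ or $n$. If $x^F$ is the lowest vertex of $F$, we read a function $U$ in the coordinates of $F$ by putting
\[ U^F(y)=U(x^F+y/k),\qquad y\in[0,1]^S, \]
wherever the right side is defined. Thus $v^Q\in\G_1$ if $v\in\G_k$ and $Q$ is a cell of order $k$. A point is \emph{dyadic} if its coordinates are fractions whose denominators are powers of 2. A polynomial is \emph{multi-affine} if it has degree at most one in each variable.

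The Choquet and multilinear interpolations of $\mu\in\G_1$ are
\[ \Ch_\mu(x)=\int_0^1\mu(\{i:x_i>t\})\,dt,\qquad
\Ml_\mu(x)=\sum_{S\subseteq N}\mu(S)\prod_{i\in S}x_i\prod_{i\notin S}(1-x_i). \]
The first is the only extension of $\mu$ that is affine on each of the $n!$ closed simplices cut out of the cube by the hyperplanes $x_i=x_j$. The second is the only multi-affine extension. For $v\in\G_k$, the functions $\Ch_v$ and $\Ml_v$ are defined cell by cell. We shall also use the three basic copulas \cite{Nel06}
\[ M(x,y)=\min(x,y),\qquad \Pi(x,y)=xy,\qquad W(x,y)=\max(x+y-1,0). \]

For $x\in L_k$, let $n_0$ and $n_1$ be the numbers of coordinates of $x_{-i}$ equal to $0$ and to $1$. The importance index of \cite{RGL17} is
\begin{equation}\label{Eindex}
\phi_i(v)=k^{1-n}\sum_{x_{-i}}p(x_{-i})\big(v(x_{-i},1)-v(x_{-i},0)\big),\qquad p(x_{-i})=\frac{n_0!\,n_1!}{(n_0+n_1+1)!}.
\end{equation}
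We have inserted the factor $k^{1-n}$, so that a weighted sum $\sum_ia_ix_i$ receives the indices $a_i$ for every $k$.

\section{Refinement of a model: what can go wrong?}\label{Saim}

\begin{definition}
A \emph{refinement scheme} is a pair $(R_2,R_3)$, where $R_r$ maps $\G_k$ into $\G_{rk}$ for every $k\ge1$, and $R_rv=v$ on $L_k$.
\end{definition}
The \emph{Choquet scheme} and the \emph{multilinear scheme} are obtained by restricting $\Ch_v$ and $\Ml_v$ to $L_{rk}$. A first difficulty is that a scheme may disagree with the index in use.

\begin{example}
Let $v=x_1x_2x_3+0.3\,x_4$ on $\{0,1\}^4$. Then $\phi_1(v)=1/3>\phi_4(v)=0.3$. After middle levels are inserted by the multilinear scheme, $\phi_4$ is unchanged while $\phi_1=13/48<0.3$. The ranking of the attributes is reversed.
\end{example}

A second difficulty is that a scheme may disagree with itself.

\begin{example}\label{Exmix}
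Take the average of the Choquet and multilinear schemes, and $v=x_1x_2$ on $\{0,1\}^2$. The alternative $(\frac16,\frac13)$ has utility $5/48$ in $R_3R_2v$ and $1/9$ in $R_2R_3v$. Its utility depends on the order in which the levels were introduced.
\end{example}

We first look for the schemes that avoid the second difficulty, and then for the indices that avoid the first. We allow a scheme to adapt its formula to the data, for instance to the sign or the strength of the interactions.

\section{Axiomatization}\label{Sax}

In the axioms, $k\ge1$ is arbitrary and $r\in\{2,3\}$. The first one says that all cells are refined by the same formula, from the values at their own vertices.
\begin{quote}
\textbf{Locality axiom (Lo):} $(R_rv)^Q=R_r(v^Q)$ for every $v\in\G_k$ and every cell $Q$ of order $k$.
\end{quote}
Next, raising the known utilities should not lower the inferred ones.
\begin{quote}
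\textbf{Order axiom (O):} If $v,w\in\G_k$ and $v\le w$, then $R_rv\le R_rw$.
\end{quote}
An attribute that contributes a separate linear term should continue to do so. This is the analogue of the dummy axiom for values \cite{Web88}.
\begin{quote}
\textbf{Dummy axiom (D):} If $a\in\R$ and $v-ax_i$ does not depend on $x_i$, then $R_rv-ax_i$ does not depend on $x_i$.
\end{quote}
The fourth axiom excludes Example~\ref{Exmix}.
\begin{quote}
\textbf{Consistency axiom (C):} $R_2R_3=R_3R_2$.
\end{quote}
If a scheme satisfies these axioms, so does its \emph{dual} $v\mapsto-R_r(-v)$.

Assume the four axioms. Let $\K=\{2^a3^b:a,b\ge0\}$, and let $\D$ be the set of fractions in $[0,1]$ with denominator in $\K$. By \ax{C}, composition defines $R_k$ without ambiguity for $k\in\K$, and $R_k$ satisfies \ax{Lo}, \ax{O} and \ax{D}. For $\mu\in\G_1$, the game $R_{kk'}\mu$ extends both $R_k\mu$ and $R_{k'}\mu$. Hence all these games are restrictions of one function $U_\mu:\D^N\to\R$. If $\mu$ depends only on the attributes in $S$, so does $U_\mu$ by \ax{D}. We then regard $U_\mu$ as a function on $\D^S$ and call it \emph{admissible on $S$}.

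\begin{lemma}\label{L1}
Under axioms \ax{Lo}, \ax{O}, \ax{D} and \ax{C}, the following hold.
\begin{enumerate}
\item[(i)] Every function on $\{0,1\}^S$ has a unique admissible extension. If $U,U'$ are admissible on $S$ and $U\le U'$ on $\{0,1\}^S$, then $U\le U'$.
\item[(ii)] Affine functions are admissible. If $U$ is admissible on $S$, $i\notin S$ and $a\in\R$, then $U+ax_i$ is admissible on $S\cup\{i\}$.
\item[(iii)] If $U$ is admissible and $F$ is a face of order $k\in\K$, then $U^F$ is admissible on the directions of $F$.
\item[(iv)] If $U$ is admissible on $S\ne N$, so is $U+a$ for every $a\in\R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from the definition and \ax{O}, and (ii) from \ax{D}. Part (iii) holds for cells by \ax{Lo}, so it suffices to treat $U=U_\mu$ and a face $F$ of order 1. Let $\mu'\in\G_1$ agree with $\mu$ on $F$ and depend only on the directions of $F$. Choose cells $Q,Q'$ of order 2 whose intersection is the face of $Q$ corresponding to $F$. There is $v\in\G_2$ with $v^Q=\mu$ and $v^{Q'}=\mu'$. Computing $R_kv$ on $Q\cap Q'$ from both sides gives $U_\mu^F=U_{\mu'}$. For (iv), restrict $U+ax_i$ to the face $x_i=1$. \qed
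\end{proof}

In particular, an admissible function is affine on every edge whose order is in $\K$. On every cell of such an order, it lies between its smallest and largest values at the vertices. Using small dyadic cells, we obtain the following fact.
\begin{quote}
$(*)$ An admissible function that agrees with a continuous function at all dyadic points agrees with it on its whole domain.
\end{quote}

We first describe the admissible functions of two attributes.

\begin{proposition}\label{P1}
Under axioms \ax{Lo}, \ax{O}, \ax{D} and \ax{C}, every admissible function of two attributes can be written uniquely as
$U=\ell+\alpha M+\beta\Pi+\gamma W$, with $\ell$ affine and $\alpha,\beta,\gamma\in\R$.
\end{proposition}
\begin{proof}
In the coordinates $p=x+y-1$, $q=x-y$, the functions of this form are the functions $c+f(p)-g(q)$, where
\begin{equation}\label{Efg}
f(p)=Ap+\tfrac\gamma2|p|+\tfrac\beta4p^2,\qquad g(q)=Bq+\tfrac\alpha2|q|+\tfrac\beta4q^2 .
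\end{equation}
They are affine on every edge of every order. Suppose that one of them vanishes at the four vertices, at $(\frac12,\frac12)$ and at $(\frac13,\frac13)$. The first five conditions give $c=A=B=0$ and $\alpha=\gamma=-\beta/2$. The last gives $\gamma/6+\beta/36=0$, so all coefficients vanish. Hence exactly one choice of the six coefficients gives a function $V$ that agrees with $U$ at these six points.

The difference $H=U-V$ is affine on every edge of order in $\K$, and it vanishes at the six points. So it vanishes on all edges of order 2. The four sides of $[\frac13,\frac23]^2$ have their midpoints on such edges, and $H(\frac13,\frac13)=0$. Going around this square, we see that $H$ vanishes at its vertices, hence on all edges of order 3.

On a horizontal line of the grid of order 4, $H$ is affine on $[\frac14,\frac12]$ and vanishes at $\frac13$ and $\frac12$. Thus it vanishes at $\frac14$, and likewise at $\frac34$. So $H=0$ on all edges of order 4. On a horizontal line of the grid of order 6, $H$ is affine on $[\frac16,\frac13]$ and vanishes at $\frac14$ and $\frac13$. Thus it vanishes at $\frac16$, and likewise at $\frac56$.

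It follows that $H^F$ vanishes at the six points for every square $F$ of order 2. By induction, $H$ vanishes at all dyadic points, and $(*)$ concludes the proof. \qed
\end{proof}

So far, $\alpha,\beta,\gamma$ may depend on the data in a nonlinear way. We now show that only the sign of the interaction matters, and that mixtures do not occur.

\begin{proposition}\label{P2}
Let $n\ge3$. Under axioms \ax{Lo}, \ax{O}, \ax{D} and \ax{C}, for every pair $\{i,j\}$ there are $T^+_{ij},T^-_{ij}\in\{M,\Pi,W\}$ such that the admissible functions on $\{i,j\}$ are exactly
\[ \ell+mT^+_{ij}\quad(m\ge0)\qquad\text{and}\qquad\ell+mT^-_{ij}\quad(m\le0),\qquad\ell\text{ affine}. \]
\end{proposition}
\begin{proof}
Write $U$ as in (\ref{Efg}) and put $m=\alpha+\beta+\gamma$. We have $2A=U(1,1)-U(0,0)$, $2B=U(0,1)-U(1,0)$ and $m=U(1,1)+U(0,0)-U(1,0)-U(0,1)$. So $(A,B,m)$ describes the values at the vertices up to an additive constant. By Lemma~\ref{L1}(i) and (iv), $U$ is a 1-Lipschitz function of these values for the supremum norm. Therefore $\alpha,\beta,\gamma$ are continuous functions of $(A,B,m)\in\R^3$.

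Let $k\in\K$ and $h=1/k$. The squares of order $k$ have centres $(p,q)=(sh,th)$, where $s,t$ are integers with $|s|+|t|\le k-1$ and $s+t\equiv k-1\pmod 2$. Their vertices are $(p\pm h,q)$ and $(p,q\pm h)$. For the square $(s,t)$, put
\begin{equation}\label{Ed}
\begin{aligned}
d_f&=f(p+h)+f(p-h)-2f(p)=\tfrac12\beta h^2+\gamma h\,\mathbf 1_{s=0},\\
d_g&=g(q+h)+g(q-h)-2g(q)=\tfrac12\beta h^2+\alpha h\,\mathbf 1_{t=0}.
\end{aligned}
\end{equation}

\emph{Step 1: signs.} The averages of $U$ over the two pairs of opposite vertices of a square exceed its value at the centre by $d_f/2$ and $-d_g/2$. Some affine function dominates $U$ at the four vertices and takes the larger average at the centre. Likewise, some affine minorant takes the smaller one. By Lemma~\ref{L1}, the value at the centre lies between the two averages, so $d_fd_g\ge0$.

Apply this to the squares $(1,0)$ and $(0,1)$ with $k$ a large power of 2, and to $(0,0)$ with $k$ a large power of 3. We get $\alpha\beta\ge0$, $\beta\gamma\ge0$ and $\alpha\gamma\ge0$. So all three coefficients vanish if $m=0$, and are nonnegative if $m>0$. By duality it suffices to treat $m>0$, which we assume from now on.

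\emph{Step 2: rectangles do not cross.} Let $I_s$ be the interval whose endpoints are $(f(p)-f(p-h))/h$ and $(f(p+h)-f(p))/h$, that is,
\[ I_0=A+\big(\tfrac\gamma2+\tfrac{\beta h}4\big)[-1,1],\qquad
I_s=A+\tfrac\gamma2\sgn s+\tfrac{\beta h}4[2s-1,2s+1]\quad(s\ne0). \]
Define $J_t$ in the same way from $g$, with $B,\alpha$ in place of $A,\gamma$. To the square $(s,t)$ we attach the rectangle $X\times Y=hI_s\times hJ_t$, of width $d_f$ and height $d_g$. The values of $U$ at the four vertices, minus its value at the centre, are
\[ \max X,\qquad-\min X,\qquad-\max Y,\qquad\min Y. \]
Let $X'\times Y'$ be attached to a square of a second admissible function, possibly of another order in $\K$. We say that the rectangles \emph{cross} if $X\subseteq\inte X'$ and $Y'\subseteq\inte Y$. In that case the four numbers above are all strictly smaller for the first square than for the second. After adding a constant, the first function is then below the second at the vertices and strictly above it at the centre. This contradicts Lemma~\ref{L1}. So rectangles never cross.

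\emph{Step 3: the coefficients depend only on $m$.} Fix $m>0$. Among the vectors $(\alpha,\beta,\gamma)$ that occur as $(A,B)$ varies, choose one with the largest number of positive entries. Let $Z$ be the nonempty closed set of those $(A,B)$ where it occurs. We show that $Z$ is open, so that $Z=\R^2$.

Let $\Omega$ be a small disc around a point of $Z$. The positive coefficients remain positive on $\Omega$, so the others remain zero by maximality. Let $U,U'$ correspond to two points of $\Omega$, with primes referring to $U'$, and let $k$ be a large power of 2.

Suppose that $\alpha'<\alpha$. As $\Omega$ is small, the intervals $B+\frac\alpha2[-1,1]$ and $B'+\frac{\alpha'}2[-1,1]$ have a common interior point. The second is shorter, so one of its endpoints is interior to the first. Hence there is $\varepsilon=\pm1$ such that, for large $k$,
\begin{equation}\label{EJ} J'_\varepsilon\subseteq\inte J_0. \end{equation}
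We deduce two facts.
\begin{itemize}
\item[(a)] \emph{We cannot have $\alpha'<\alpha$ and $\gamma'>\gamma$.} Otherwise the same argument gives $I_\eta\subseteq\inte I'_0$ for some $\eta=\pm1$. The square $(\eta,0)$ of $U$ and the square $(0,\varepsilon)$ of $U'$ would have crossing rectangles.
\item[(b)] \emph{We cannot have $\alpha'<\alpha$ and $\beta'>\beta>0$ with $\beta/\beta'$ irrational.} The midpoints of the $I_s$, for odd $s>0$, form a progression of step $\beta h$ running through $A+\frac\gamma2+(0,\frac\beta2)$. Those of the $I'_{s'}$, for even $s'>0$, form a progression of step $\beta'h$ running through $A'+\frac{\gamma'}2+(0,\frac{\beta'}2)$. These two open intervals overlap, as $\Omega$ is small. The number of terms of the first progression in the middle half of the overlap tends to infinity with $k$. Divided by $\beta'h$ and reduced modulo 1, these terms are consecutive points of an orbit of the irrational rotation by $\beta/\beta'$. They therefore become dense, uniformly in the starting point. So for large $k$ there are two midpoints, one of each progression, at distance less than $(\beta'-\beta)h/4$. This means $I_s\subseteq\inte I'_{s'}$. By (\ref{EJ}), the squares $(s,0)$ and $(s',\varepsilon)$ would have crossing rectangles.
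\end{itemize}
Exchanging the roles of $I$ and $J$ shows that (b) also holds with $\gamma$ in place of $\alpha$.

If $\beta$ were not constant on $\Omega$, it would take two positive values $\beta<\beta'$ with irrational ratio. Since $m$ is fixed, we would have $\alpha'<\alpha$ or $\gamma'<\gamma$, against (b). So $\beta$ and $\alpha+\gamma$ are constant on $\Omega$, and by (a) so are $\alpha$ and $\gamma$. Thus $\Omega\subseteq Z$.

\emph{Step 4: no mixtures.} By Step 3, adding an affine function to $U$ preserves admissibility, and this translates its rectangles at will. By Step 2, no rectangle of $U$ is then both strictly narrower and strictly taller than another. We use (\ref{Ed}) with $k$ a large power of 2. If $\alpha,\gamma>0$, the squares $(1,0)$ and $(0,1)$ of order $k$ violate this property. If $\alpha,\beta>0$, so do the square $(1,0)$ of order $2k$ and the square $(2,1)$ of order $k$. The case $\gamma,\beta>0$ is symmetric. Hence exactly one coefficient is nonzero, and by continuity it is the same one for all $m>0$. \qed
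\end{proof}

We turn to more attributes. A \emph{wall} in $\R^S$ is a hyperplane $\nu\cdot x=c$ with $\nu\in\{-1,0,1\}^S$, $\nu\ne0$, and $c\in\Z$. The walls cut $(0,1)^S$ into finitely many open convex \emph{chambers}. Two chambers are \emph{adjacent} if their closures share a facet.

\begin{proposition}\label{P3}
Under axioms \ax{Lo}, \ax{O}, \ax{D} and \ax{C}, every function $U$ admissible on $S$ extends continuously to $[0,1]^S$, and the extension is a multi-affine polynomial $P_C$ on each chamber $C$.
\end{proposition}
\begin{proof}
We use induction on $|S|$. Proposition~\ref{P1} covers $|S|\le2$, so let $|S|\ge3$.

Let $a\in\D$ and $k\in\K$ with $ka\in\Z$. The slice $x_i=a$ of the cube is tiled by faces of order $k$. By Lemma~\ref{L1}(iii) and induction, $U$ extends continuously to the slice. It is multi-affine on each region of the slice cut out by the hyperplanes
\begin{equation}\label{Eslice}
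\nu\cdot x\in\tfrac1k\Z,\qquad\nu\in\{-1,0,1\}^S\setminus\{0\},\quad\nu_i=0 .
\end{equation}
Along a line of the slice in direction $l$, the function is therefore piecewise affine, and each break point satisfies a relation (\ref{Eslice}) with $\nu_l=1$. The extensions to two slices agree on their intersection, by density.

Let $i,j,l$ be distinct, and let $a,b\in[0,1]$ satisfy $2^ua\in\Z$ and $3^ub\in\Z$ for some integer $u\ge0$. Consider a line in direction $l$ on which $x_i=a$ and $x_j=b$. Suppose that its remaining coordinates $z$, together with 1, are linearly independent over $\mathbb Q$. The line lies in two slices, so a break point $x_l=t$ satisfies two relations
\[ t+\varepsilon b+\xi\cdot z\in2^{-u}\Z,\qquad t+\varepsilon'a+\xi'\cdot z\in3^{-u}\Z, \]
with coefficients in $\{-1,0,1\}$. Subtracting them shows that $\xi=\xi'$. Then
\[ t+\varepsilon'a+\varepsilon b+\xi\cdot z\in2^{-u}\Z\cap3^{-u}\Z=\Z, \]
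so the break point lies on a wall. As $b$ and $z$ vary, these lines are dense among the lines of direction $l$ in the slice $x_i=a$. By continuity, $U$ is affine on every axis-parallel segment that lies in a chamber and in a dyadic slice.

Hence, in a box with dyadic vertices contained in a chamber, $U$ agrees with a multi-affine polynomial at all dyadic points. Overlapping boxes give the same polynomial, so there is one polynomial $P_C$ for each chamber $C$.

Let $C,C'$ be adjacent along $\nu\cdot x=c$, and choose $l$ with $\nu_l\ne0$. Dyadic points are dense in this wall. If $x$ is a dyadic point in the relative interior of the common facet, the line through $x$ in direction $l$ lies in a dyadic slice, where $U$ is continuous. Thus $P_C(x)=P_{C'}(x)$, and $P_C=P_{C'}$ on the wall. Any two chambers whose closures contain a given point are linked by a chain of adjacent chambers, separated by walls through that point. So the $P_C$ define a continuous function $V$ on $[0,1]^S$.

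A dyadic slice $x_i=a$ with $0<a<1$ is contained in no wall, so $U=V$ on it by continuity. This covers all dyadic points except the vertices of the cube, where $U=V$ by continuity along the edges. We conclude by $(*)$. \qed
\end{proof}

From now on we identify $U$ with its extension. We say that $U$ has a \emph{crease} between adjacent chambers $C,C'$ if $P_C\ne P_{C'}$. If the wall is $\nu\cdot x=c$, with $C'$ on the side $\nu\cdot x>c$, then
\[ P_{C'}-P_C=(\nu\cdot x-c)\,\kappa \]
for a nonzero polynomial $\kappa$. As the left side is multi-affine, $\kappa$ involves no variable $x_i$ with $\nu_i\ne0$. Also, $\nu$ has at least two nonzero entries, since the wall meets the open cube.

\begin{lemma}\label{L2}
Let $n\ge3$. Under axioms \ax{Lo}, \ax{O}, \ax{D} and \ax{C}, let $U$ be admissible and $i\ne j$.
\begin{enumerate}
\item[(i)] If neither $T^+_{ij}$ nor $T^-_{ij}$ is $\Pi$, then $\partial_i\partial_jP_C=0$ for every chamber $C$.
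\item[(ii)] Consider a crease with $\nu_i\nu_j\ne0$. Then $\partial_i\partial_jP_C=\partial_i\partial_jP_{C'}=0$. Moreover, $\kappa$ takes a nonzero value on the common facet. If $\varepsilon$ is the sign of such a value, then $T^\varepsilon_{ij}=W$ when $\nu_i=\nu_j$, and $T^{-\varepsilon}_{ij}=M$ when $\nu_i=-\nu_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), apply Proposition~\ref{P2} to small dyadic squares in $C$.

For (ii), note that neither $\kappa$ nor $\partial_i\partial_jP_C$ involves $x_i$, and that the other variables are free coordinates on the wall. So the dyadic points $x$ in the relative interior of the facet with $\kappa(x)\ne0$ are dense in the facet. Near such a point, $U$ equals $P_C$ on one side of the wall and $P_{C'}$ on the other. Take a dyadic square $F$ of small side $h$, with directions $i,j$, with $x$ as a vertex and with a diagonal in the wall. Up to an affine function,
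\[ U^F=h^2\,\partial_i\partial_jP_C(x)\,\Pi+h\,\kappa(x)\begin{cases}W&\text{if }\nu_i=\nu_j,\\-M&\text{if }\nu_i=-\nu_j.\end{cases} \]
Propositions~\ref{P1} and~\ref{P2} give the assertion on $T^\pm_{ij}$, and also $\partial_i\partial_jP_C(x)=0$. By density $\partial_i\partial_jP_C$ is the zero polynomial, and it equals $\partial_i\partial_jP_{C'}$. \qed
\end{proof}

The last axiom says that the names of the attributes are irrelevant. For a permutation $\sigma$ of $N$, let $\sigma\circ v$ be the game $v$ with its attributes renamed by $\sigma$.
\begin{quote}
\textbf{Symmetry axiom (S):} $R_r(\sigma\circ v)=\sigma\circ R_rv$ for every $v$ and every $\sigma$.
\end{quote}

\begin{theorem}\label{T1}
Let $n\ge4$. A refinement scheme satisfies axioms \ax{Lo}, \ax{O}, \ax{D}, \ax{C} and \ax{S} if and only if it is the Choquet scheme or the multilinear scheme.
\end{theorem}
\begin{proof}
Both schemes satisfy \ax{Lo}, \ax{O}, \ax{D} and \ax{S}, by their formulas. A multi-affine function remains multi-affine on a subcell. Each of the $n!$ simplices of a subcell lies in one simplex of the original cell. Therefore
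\begin{equation}\label{Enest} \Ml_{R_rv}=\Ml_v\qquad\text{and}\qquad\Ch_{R_rv}=\Ch_v \end{equation}
for the respective schemes, and \ax{C} follows.

Conversely, assume the five axioms. By \ax{S}, the pair $(T^+_{ij},T^-_{ij})$ does not depend on $i,j$, and we write it $(T^+,T^-)$. Lemma~\ref{L2} has three consequences.
\begin{itemize}
\item If $\Pi$ does not occur in the pair, every $P_C$ is affine.
\item If $W$ does not occur, any two nonzero entries of the normal of a crease have opposite signs. So creases lie on the walls $x_i=x_j$.
\item If $M$ does not occur, creases lie on walls of the form $\sum_{i\in S}x_i=c$.
\end{itemize}
If the pair is $(\Pi,\Pi)$, there is no crease at all, so $U_\mu=\Ml_\mu$. If it is $(M,M)$, then $U_\mu$ is affine on each of the $n!$ simplices, so $U_\mu=\Ch_\mu$. By \ax{Lo}, these are the two announced schemes. It remains to exclude the other seven pairs. Duality exchanges $T^+$ and $T^-$, so three cases suffice.

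\medskip\noindent\emph{Case 1: $T^+\in\{M,W\}$ and $T^-=\Pi$.} Let $U$ be the admissible extension of
\[ \mu=x_1x_2-x_1x_3-x_2x_3-2x_1x_2x_3 \]
on three attributes. The interaction $m$ is positive on the facet $x_3=0$ of the cube and negative on the five other facets. So $U$ is not a polynomial. On each of these five facets, it is multi-affine with a nonzero mixed derivative.

Let $T^+=W$. The part of the open cube where $x_1+x_2+x_3>2$ meets no wall of the form $\sum_{i\in S}x_i=c$, so $U$ is a single polynomial $P$ there. This part borders on the three facets $x_l=1$. Hence $\partial_i\partial_jP\ne0$ for all three pairs. By Lemma~\ref{L2}(ii), a chamber carrying $P$ has no crease with any neighbour. Thus $U=P$ everywhere, a contradiction.

Let $T^+=M$. Then $U$ is a polynomial on each of the six simplices $x_i<x_j<x_l$. Their adjacencies form a hexagon, with one adjacency for each facet of the cube: two simplices adjacent along $x_i=x_j$ both border on $x_l=1$, or both on $x_l=0$. By Lemma~\ref{L2}(ii), five of the six adjacencies carry no crease. So the six polynomials coincide, again a contradiction.

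\medskip\noindent\emph{Case 2: $T^+=W$ and $T^-=M$.} Every $P_C$ is affine, and $\kappa>0$ at every crease by Lemma~\ref{L2}(ii). So all admissible functions are convex. On four attributes, let $\Sigma$ be the four-dimensional simplex with vertices
\[ 0000,\quad1110,\quad1101,\quad1011,\quad1000. \]
Let $\mu$ be 0 at these points and 1 at the other vertices of the cube. Since $U_\mu$ is convex and nonnegative, it vanishes on $\Sigma$. For a point $x\notin\Sigma$ of the cube, there is an affine $\ell$ with $\ell\le0$ on $\Sigma$, $\ell\le1$ on the cube, and $\ell(x)>0$. Then $U_\mu(x)\ge\ell(x)>0$ by Lemma~\ref{L1}.

The first four vertices span a facet of $\Sigma$ in the hyperplane $2x_1=x_2+x_3+x_4$. This hyperplane is not a wall, so the facet passes through a chamber. On that chamber $U_\mu$ is affine, vanishes on an open set, and is not identically zero. This is impossible.

\medskip\noindent\emph{Case 3: $T^+=T^-=W$.} Let $U$ be admissible on four attributes. Put $x_5=2-x_1-x_2-x_3-x_4$, and let $\Delta$ be the open polytope where $x_1,\ldots,x_5$ all lie in $(0,1)$. Its closure contains the ten vertices of the cube with one or two coordinates equal to 1. The walls that meet $\Delta$ and may carry a crease are the ten hyperplanes $x_i+x_j=1$, $1\le i<j\le5$. The function $U$ is affine on the regions that they cut out.

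Any three of these hyperplanes have independent normals. Indeed, view the pairs $ij$ as edges of a graph on five points. A dependence would be a nonzero weighting of three edges with the same total weight $t$ at every point. For $t=0$ this is impossible in a forest or a triangle. For $t\ne0$ the edges must form a path of length two and a disjoint edge, and then the middle point of the path has total weight $2t\neq t$.

Consequently, exactly four regions meet at a generic point of the intersection of two of the hyperplanes. The four jumps of the gradient around this point add up to zero. By independence of the two normals, the jump across either hyperplane is the same on both sides of the other. So the jump is constant along the convex section of $\Delta$ by each hyperplane, and
\begin{equation}\label{Esplit}
U=\ell+\sum_{1\le i<j\le5}\lambda_{ij}\,|x_i+x_j-1|\quad\text{on }\overline\Delta,\qquad\ell\text{ affine}.
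\end{equation}

We claim that $\lambda_{ij}\lambda_{il}\le0$ for distinct $i,j,l$, where $\lambda_{ji}=\lambda_{ij}$. The two hyperplanes meet in $\Delta$, at the points with $x_j=x_l=1-x_i$. Choose such a point $x^0$ that is dyadic and lies on none of the other eight hyperplanes. Freeze one coordinate with index in $\{1,2,3,4\}\setminus\{i,j,l\}$. The other four coordinates then have a constant sum, so a pair of them containing the index 5 can be replaced by the complementary pair. The two absolute values thus become
\[ |x_a+x_b-x^0_a-x^0_b|\qquad\text{and}\qquad|x_a+x_c-x^0_a-x^0_c|, \]
where $a,b,c$ are the three attributes that are not frozen. Let $F$ be the small dyadic face with sides $[x^0_a-h,x^0_a]$, $[x^0_b,x^0_b+h]$ and $[x^0_c,x^0_c+h]$ that contains $x^0$. Then
\[ U^F(y)=\ell'(y)+h\lambda_{ij}|y_a+y_b-1|+h\lambda_{il}|y_a+y_c-1|,\qquad\ell'\text{ affine}. \]
Suppose that $\lambda_{ij},\lambda_{il}>0$ and put $\eta=h\min(\lambda_{ij},\lambda_{il})$. The function
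\[ V(y)=\ell'(y)+\eta\,(1-|y_b+y_c-1|) \]
is admissible, by Proposition~\ref{P2} and Lemma~\ref{L1}(ii). We have $V\le U^F$ at the vertices, because one of the two absolute values in $U^F$ equals 1 whenever $y_b\ne y_c$. But $V=U^F+\eta$ at the centre, which contradicts Lemma~\ref{L1}(i). Two negative coefficients are excluded in the same way, and the claim follows.

In the graph of the pairs $ij$ with $\lambda_{ij}\ne0$, adjacent edges thus have opposite signs. This graph has maximum degree at most two and no odd cycle. Having five points, it has at most four edges. By (\ref{Esplit}), the values of $U$ at the ten vertices of the cube in $\overline\Delta$ therefore lie in a fixed finite union of subspaces of dimension at most $5+4=9$. But these ten values can be prescribed freely. This contradiction ends the proof. \qed
\end{proof}

\begin{remark}
The factors 2 and 3 determine all others. In the situation of Theorem~\ref{T1}, let $E\in\{\Ch,\Ml\}$ induce $R_2$. Let $R_r$, for any $r\ge2$, be a refinement that satisfies \ax{Lo}, \ax{O}, \ax{D} and commutes with $R_2$. For $v\in\G_k$ and $x\in L_{rk}$, the number $R_rv(x)=R_rR_2^uv(x)$ lies between the extreme values of $E_v$ on a cell of order $2^uk$ containing $x$. Letting $u\to\infty$ gives $R_rv(x)=E_v(x)$.
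\end{remark}

Axiom \ax{C} cannot be dropped, by Example~\ref{Exmix}. Neither can \ax{D}, since $v\mapsto g^{-1}\circ R_r(g\circ v)$ inherits the other four axioms for any increasing bijection $g$ of $\R$. The number of attributes is also optimal.

\begin{proposition}\label{P4}
For $n\in\{2,3\}$, interpolation on each cell by the convex envelope of the values at its vertices defines a nonlinear scheme that satisfies the five axioms.
\end{proposition}
\begin{proof}
The envelope on a face depends only on the vertices of that face, so the scheme is well defined. Axioms \ax{Lo}, \ax{O}, \ax{D} and \ax{S} are immediate. The envelopes of $x_1x_2$ and $-x_1x_2$ are $W$ and $-M$, so the scheme is not linear.

For \ax{C}, it suffices to show that the envelope $U$ of $\mu\in\G_1$ coincides, on each cell $Q$ of any order $k$, with the envelope of its own values at the vertices of $Q$. We take $n=3$; the case $n=2$ follows by adding a null attribute. The function $U$ is convex, and affine on each simplex $\Sigma$ of a triangulation with vertices in $\{0,1\}^3$. So it is enough to prove that every vertex $x$ of $\Sigma\cap Q$ belongs to $L_k$.

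This is clear if $x$ is a vertex of $\Sigma$ or of $Q$. Otherwise there are two possibilities. In the first, an edge of $\Sigma$ crosses a plane $x_i=j/k$ at $x$. Its direction is in $\{-1,0,1\}^3$, so $x\in L_k$. In the second, an edge of $Q$ crosses a facet of $\Sigma$ at $x$. Every plane through three vertices of the three-dimensional cube is a wall, so again $x\in L_k$. \qed
\end{proof}

Finally, symmetry can be removed if linearity is assumed. Given a partition of $N$ into blocks, the \emph{block interpolation} of $\mu$ is the expectation of $\mu(\{i:x_i>t_i\})$. Here the $t_i$ are uniform on $[0,1]$, equal within a block and independent between blocks. To \emph{reverse} an attribute means to conjugate a scheme by $x_i\mapsto1-x_i$.

\begin{proposition}\label{P5}
Let $n\ge3$. A scheme with $R_2,R_3$ linear satisfies \ax{Lo}, \ax{O}, \ax{D} and \ax{C} if and only if, after reversing some attributes, it is induced by a block interpolation.
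\end{proposition}
\begin{proof}
On each product of simplices of the blocks, the block interpolation is affine in each block separately. Together with the values at the vertices, this property characterizes it. The property passes to subcells, which gives \ax{C}. The other three axioms are clear, and reversals preserve all four.

Conversely, linearity gives $T^+_{ij}=T^-_{ij}=T_{ij}$, and reversing $i$ exchanges $M$ and $W$ in $T_{ij}$. Suppose that $T_{ij}=T_{jl}=M$. Then $|x_i-x_j|+|x_j-x_l|$ is admissible, and dominates $x_i+x_l-2T_{il}(x_i,x_l)$ at the vertices. Comparison at the centre gives $T_{il}(\frac12,\frac12)\ge\frac12$, so $T_{il}=M$. Hence, after reversals, $T_{ij}=M$ within the blocks of some partition and $T_{ij}=\Pi$ between them. By Lemma~\ref{L2}, creases lie on walls $x_i=x_j$ with $i,j$ in one block, and mixed derivatives within a block vanish. This is the characteristic property above. \qed
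\end{proof}

\section{Interpretation in terms of importance}\label{Sint}

Let $\theta$ be a \emph{value}, that is, a map assigning a vector of $\R^N$ to each $\mu\in\G_1$ with $\mu(\emptyset)=0$. We assume that $\theta$ is continuous and positively homogeneous of degree one, but not that it is linear or efficient. A vector $a\in\R^N$ is identified with the additive game $S\mapsto\sum_{i\in S}a_i$. Following the decomposition found in \cite{RGL17}, we define for $v\in\G_k$
\[ \phi^\theta(v)=k^{1-n}\sum_Q\theta\big(v^Q-v^Q(0)\big), \]
where $Q$ runs over the cells of order $k$. We call $\phi^\theta$ \emph{refinement invariant} if some scheme satisfying the five axioms has $\phi^\theta(R_2v)=\phi^\theta(R_3v)=\phi^\theta(v)$ for all $v$.

\begin{theorem}\label{T2}
Let $n\ge4$, and let $\theta$ be a continuous, positively homogeneous value. Then $\phi^\theta$ is refinement invariant if and only if there is $E\in\{\Ch,\Ml\}$ such that
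\begin{equation}\label{Eint}
\phi^\theta(v)=\int_{[0,1]^N}\theta\big(\nabla E_v(z)\big)\,dz\qquad\text{for all $k$ and all }v\in\G_k .
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] Exactly two refinement invariant indices satisfy $\theta_i(a)=a_i$ on additive games. They come from the Shapley and Banzhaf values. The first is (\ref{Eindex}), and the second is (\ref{Eindex}) with $p(x_{-i})$ replaced by $2^{-n_0-n_1}$.
\item[(ii)] Exactly two refinement invariant indices satisfy $\theta_i(a)=|a_i|$ on additive games. Only one of them is a weighted sum of the absolute variations along attribute $i$, namely
\[ k^{1-n}\sum_{x\in L_k,\ x_i<1}p(x_{-i})\,\big|v(x_{-i},x_i+\tfrac1k)-v(x)\big|, \]
with the weights $p$ of (\ref{Eindex}).
\end{enumerate}
\end{theorem}
\begin{proof}
Formula (\ref{Eint}) implies invariance, by (\ref{Enest}). Conversely, assume invariance, and let $E$ be given by Theorem~\ref{T1}. Let $\mu\in\G_1$ with $\mu(\emptyset)=0$, and let $k$ be a power of 2. For a cell $Q$ of order $k$, put $\mu_Q=(R_k\mu)^Q-(R_k\mu)^Q(0)$. Then
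\[ \theta(\mu)=\phi^\theta(R_k\mu)=k^{-n}\sum_Q\theta(k\mu_Q). \]
The function $E_\mu$ is Lipschitz, and smooth outside finitely many hyperplanes. So the games $k\mu_Q$ are uniformly bounded, and for almost every $z$ the game of the cell containing $z$ tends to the additive game $\nabla E_\mu(z)$. Dominated convergence gives $\theta(\mu)=\int\theta(\nabla E_\mu)$. Applying this to each cell of $v$ and rescaling yields (\ref{Eint}).

In cases (i) and (ii), the right side of (\ref{Eint}) has components $\int\partial_iE_v$ and $\int|\partial_iE_v|$, respectively. For either choice of $E$, these are sums over cells of continuous, positively homogeneous values with the prescribed behaviour on additive games.

On each of the $n!$ simplices, $\nabla\Ch_\mu$ is the vector of marginal contributions for the corresponding order. Hence, in both integrals, the contribution $\mu(S\cup\{i\})-\mu(S)$ or its absolute value receives the Shapley weight $\int_0^1u^{|S|}(1-u)^{n-1-|S|}\,du$ \cite{Sha53,Mar98}. We sum this weight over the cells containing a given edge of direction $i$. A coordinate of $x_{-i}$ contributes the factor $u$ if it equals 1, the factor $1-u$ if it equals 0, and $u+(1-u)=1$ otherwise. The total is $\int_0^1u^{n_1}(1-u)^{n_0}\,du=p(x_{-i})$. This gives the formula in (ii), and the signed sum telescopes to (\ref{Eindex}).

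In $\int\partial_i\Ml_\mu$, each marginal contribution receives the Banzhaf weight $2^{1-n}$ \cite{Ban65}. An edge lies in $2^{n-1-n_0-n_1}$ cells, which completes (i). Finally, the games $x_1$ and $x_1(1-2x_2)$ have the same absolute variations along attribute 1, while $\int|\partial_1\Ml_\mu|$ equals $1$ for the first and $\frac12$ for the second. So the multilinear index in (ii) is not a weighted sum of absolute variations. \qed
\end{proof}

Thus, in this class, the Banzhaf value is the only alternative to the Shapley value for signed variations. For weighted sums of absolute variations, the Shapley weights have no alternative.

\section{Related works}\label{Srel}

The index (\ref{Eindex}), its decomposition over cells and its relation to the Choquet integral are due to Ridaoui, Grabisch and Labreuche \cite{RGL17}, who rely on a formula of Marichal \cite{Mar98}. Their characterization holds for a fixed $k$ and uses linearity and a modified efficiency axiom. The same authors later axiomatized a Banzhaf value for multichoice games \cite{RGL18}, as well as signed and absolute importance indices \cite{GLR19}. What Theorem~\ref{T2} adds is that the list of refinement invariant indices is complete.

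The Choquet integral is classically characterized through comonotonic additivity \cite{Sch86}, horizontal additivity \cite{CM11}, or linearity in the capacity \cite{Mar00}. Its description as a piecewise linear interpolation goes back to Lov\'asz \cite{Lov83}, and was developed for several reference levels by Grabisch and Labreuche \cite{GL03,GL08}. These approaches postulate an additivity property or the shape of the interpolant, as does the definition of the multilinear extension \cite{Owe72}. In Theorem~\ref{T1}, the only linear behaviour assumed is that of dummy attributes.

The idea that invariance in two independent bases forces rigidity is familiar from the theorems of Furstenberg \cite{Fur67} and Cobham \cite{Cob69}. Closest to our setting, Sun and Zhang \cite{SZ99} characterized the compactly supported distributions of one variable that are refinable for two dilations; see also Malone \cite{Mal01}. Refinable splines of several variables were classified by Dai and Wang \cite{DW10}, with piecewise polynomiality as a hypothesis. These works concern linear refinement equations, which our axioms do not provide. The polytope in Case 3 is a hypersimplex, and its ten hyperplanes are splits in the sense of \cite{HJ08}. We use no result of that theory.

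\section{Conclusion}

With at least four attributes, and under the axioms of locality, order, dummy and symmetry, the equation $R_2R_3=R_3R_2$ leaves only the Choquet and multilinear interpolations. Their linearity is a consequence of the axioms, whereas nonlinear solutions exist for two and three attributes. For indices that sum a continuous, positively homogeneous value over cells and return the weights of a weighted sum, this dichotomy becomes the one between the Shapley and Banzhaf values.

Two questions are not settled here. The first is whether Proposition~\ref{P5} holds without linearity when $n\ge4$. The second is whether 2 and 3 can be replaced by any two coprime factors, since the proof of Proposition~\ref{P1} uses these particular numbers.

\end{document}
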